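\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\calx}{\mathcal{X}}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\cald}{\mathcal{D}}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathrm{rms}}}
\newcommand{\Gind}{\Gamma^{\mathrm{ind}}}
\newcommand{\Gdep}{\Gamma^{\mathrm{dep}}}
\DeclareMathOperator{\KL}{KL}

\title{The price of free will in reconstructing a distribution\\ under local privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the free-will model of local privacy, each user sanitizes a secret with a mechanism of her choice. The collector sees the mechanisms and the reports, and estimates the distribution of the secrets. The reports split into many subsets, possibly of one report each. We ask how much accuracy this fractioning costs, for arbitrary finite mechanisms on an alphabet of size $k$.

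Suppose that each available mechanism would allow worst-case error $r$ if all the users applied it. If no choice depends on the user's own secret, every mixture allows error $O(r\log d)$ in a Euclidean loss of rank $d$, and $O(r\log^4k)$ in the earth mover's distance of any metric. This holds even when the choices react adversarially to earlier reports. For such choices, and on large alphabets, the factor $\log d$ is optimal up to $\log\log d$.

If the choices depend arbitrarily on the secrets, but not on the reports, the answer depends on the geometry of the loss. For losses of bounded cotype 2 constant, the worst-case factor is the type 2 constant, up to $O(\log^2d)$. It is polylogarithmic for Euclidean losses. For total variation and every earth mover's distance it is $\sqrt k$, up to logarithms.

For these three kinds of loss we also show that any fixed list of mechanisms, each used once, is as accurate as independent reports from their labelled mixture, up to $O(\log^2k)$. The results are information-theoretic: we do not give efficient algorithms.
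\end{abstract}

\section{Introduction}

In the local privacy model, secrets are randomized on the users' devices. Nothing forces two users to randomize in the same way. ElSalamouny and Palamidessi \cite{EP22} called this situation \emph{free-will privacy} and identified its main statistical obstacle, the \emph{subsets-fractioning problem}. An estimator built for one mechanism sees only the reports of that mechanism, and these may be very few. They compared three remedies: averaging the separate estimates, averaging the mechanisms, and maximizing the joint likelihood by the generalized iterative Bayesian update (GIBU) of \cite{EP20}. They proved error bounds for mixtures of $k$-RR mechanisms and of \textsc{Rappor} mechanisms, and evaluated other mixtures by experiment.

We study the question behind that comparison. Is fractioning a defect of particular estimators, or does a fractioned population really carry less information? We allow arbitrary mechanisms, in any number. We also take free will literally. A user may react to the reports of others, or may choose her mechanism because of what she has to hide.

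Earlier work answers the question when an average of per-report scores is an optimal estimator, since scores from different mechanisms can be averaged together. This is so for one scalar linear functional \cite{DL,PW}. Weighted averages also give optimal rates for mean estimation when users choose only their privacy levels \cite{AFRS}. In high dimension, linear estimates are nearly optimal for some parameter sets \cite{JN1}, but can be far from optimal on sets such as the $\ell_1$ ball \cite{JN2}. A nonlinear estimator may extract nothing from a small subset. The general bounds of \cite{CFH} for convex models leave a gap given by a covering entropy. For testing, one sample from each of many sources can be much worse than i.i.d.\ samples \cite{GPSV}. Privacy demands that are correlated with the data were studied in \cite{CC}, with a trusted curator.

We define the \emph{price of free will} of a loss as the largest ratio between the error under free choice from a menu and the error under the worst single mechanism of that menu. Table~\ref{tab:results} summarizes our bounds. None of them depends on the number of users or mechanisms.

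\begin{table}[h]
\centering\small
\caption{The price of free will. Here $d<k$ is the rank of the loss, $T_2$ and $C_2$ are its type 2 and cotype 2 constants, and EMD is the earth mover's distance.}\label{tab:results}
\smallskip
\begin{tabular}{l|ll}
\toprule
Loss & Secret-independent choice & Secret-dependent choice\\
\midrule
Euclidean & $O(\log d)$ & $O(\log^2d)$\\
Total variation, EMD on a line & $O(\log^3k)$ & $\Omega(\sqrt k)$ and $O(\sqrt k\log^2k)$\\
EMD of any metric & $O(\log^4k)$ & $\Omega(\sqrt k)$ and $O(\sqrt k\log^2k)$\\
Any seminorm & $e^{O(\sqrt{\log d})}$ & $\Omega(T_2)$ and $O(T_2C_2\log^2d)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item For secret-independent choices, we show that sample complexities add harmonically. Suppose that $m_i$ copies of any mechanism available to user $i$ give error $r$, and that $\sum_i1/m_i\ge1$. Then the population gives error $r$, up to the factors in Table~\ref{tab:results} (Theorem~\ref{thm:ind}).
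\item We construct Euclidean losses, on large alphabets, whose price is $\Omega(\log d/\log\log d)$. The price is unbounded even for mechanisms fixed in advance (Theorem~\ref{thm:indlow}).
\item For Euclidean losses and mechanisms chosen before any report is made, the price stays polylogarithmic with no assumption at all on the secrets (Theorem~\ref{thm:dep}).
\item For every loss, secret-dependent choices can cost a constant fraction of its type 2 constant, even with locally differentially private mechanisms. For bounded cotype 2 constant this is tight up to $O(\log^2d)$ (Theorem~\ref{thm:type}).
\item We also treat fixed lists of mechanisms that may be useless alone. For Euclidean losses and EMD, the number of users and the proportions of the mechanisms determine the error up to logarithms, through an i.i.d.\ problem. This holds even if every subset has size one (Theorem~\ref{thm:once}).
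\end{itemize}

\section{Preliminaries}

\subsection{Mechanisms and losses}
Let $\calx$ be an alphabet of $k\ge2$ secrets, $\Delta$ the set of distributions on it, and $e_x$ the point mass at $x$. A \emph{mechanism} is a stochastic matrix $A$ with rows indexed by $\calx$ and finitely many columns. A secret drawn from $\theta\in\Delta$ yields a report with distribution $\theta A$.

A \emph{loss} is a nonzero seminorm $\|\cdot\|$ on the vectors of $\mathbb R^{\calx}$ whose entries sum to zero. Its \emph{rank} $d$ is the codimension of its kernel, and $D$ is the diameter of $\Delta$. Errors are measured by $\rms Y=(\E\|Y\|^2)^{1/2}$. Estimators return vectors whose entries sum to one. Moving an estimate to the nearest point of $\Delta$ at most doubles its error. The letters $c,C$ denote absolute positive constants, and information is in nats.

Our observations take finitely many values. By the minimax theorem \cite{Fan}, each minimax error below is attained, and equals the supremum of the Bayes errors over finitely supported priors. We also use that, for every $\mathcal G$-measurable $Y'$,
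\begin{equation}\label{eq:mean}
\rms{Y-\E[Y|\mathcal G]}\le2\,\rms{Y-Y'}.
\end{equation}

\subsection{Geometry of a loss}\label{sec:geom}
A loss is \emph{Euclidean} if $\|y\|=\|By\|_2$ for some matrix $B$. In this case (\ref{eq:mean}) holds without the factor $2$. A loss is \emph{$\beta$-convex}, for $\beta\ge1$, if every square-integrable $Y$ satisfies
\[
\E\|Y\|^2\ge\|\E Y\|^2+\beta^{-1}\E\|Y-\E Y\|^2 .
\]
The \emph{type 2} and \emph{cotype 2} constants are the least $T_2$ and $C_2$ such that, for all finite families $(v_g)$ and independent uniform signs $\sigma_g$,
\[
\textstyle C_2^{-2}\sum_g\|v_g\|^2\le\E\|\sum_g\sigma_gv_g\|^2\le T_2^2\sum_g\|v_g\|^2 .
\]
We need three known facts.
\begin{itemize}
\item[(F1)] For $1<p\le2$, the loss $\|By\|_p$ is $1/(p-1)$-convex \cite{BCL}. Taking $p=1+1/\ln N$, a loss $\|By\|_1$ with $N\ge3$ rows is within a factor $e$ of a $(\ln N)$-convex loss. Total variation and EMD on a line have this form with at most $k$ rows.
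\item[(F2)] The EMD of any metric on $\calx$ is within a factor $C\log k$ of a loss $\|By\|_1$ with at most $2k^3$ rows. Indeed, some random tree metric dominates the given one with expected stretch $O(\log k)$ \cite{FRT}. Each tree needs at most $2k$ edges, and $k^2$ trees suffice by Carath\'eodory's theorem. EMD on a tree is a weighted sum of absolute flows across edges, and we average it over the trees as in \cite{Cha}.
\item[(F3)] Every loss is within a factor $\min\{T_2C_2,\sqrt d\}$ of a Euclidean loss \cite{Kwa,John}.
\end{itemize}

\subsection{Error under a single mechanism}
Let $R(A^1,\dots,A^n)=\inf_{\hat\theta}\sup_{\theta\in\Delta}\rms{\hat\theta-\theta}$, where $\hat\theta$ is computed from independent reports $Z^i\sim\theta A^i$. We write $R_n(A)$ when all $n$ mechanisms equal $A$. For a random $y\in\Delta$, let $I_A(y)=\E\KL(yA\,\|\,(\E y)A)$. This is the mutual information between $y$ and one report. All proofs are in the appendices.

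\begin{lemma}\label{lem:scale}
For $m\ge1$ and $0\le j\le m$ we have $R_j(A)\le\frac{6m}{j+1}R_m(A)$. For a Euclidean loss, $R_j(A)^2\le\frac{8m}{j+1}R_m(A)^2$.
\end{lemma}

\begin{lemma}\label{lem:two}
For $m\ge1$ we have $D\le12\sqrt m\,R_m(A)$. Moreover, every random $y\in\Delta$ satisfies
\[
\rms{y-\E y}^2\le16\,R_m(A)^2\,\bigl(1+8m\,I_A(y)\bigr).
\]
\end{lemma}

\section{Local privacy model with free will}

There are $n$ users, with secrets $X^1,\dots,X^n$ drawn i.i.d.\ from an unknown $\theta$. User $i$ takes a mechanism $A^i$ from a finite menu and applies it to $X^i$ with fresh randomness. The collector sees $A^i$ and the report $Z^i$, but does not know the rule behind the choices. We consider two classes of rules.
\begin{itemize}
\item \emph{Secret-independent choice.} The users act in turn. The choice of $A^i$ may depend on $\theta$ and on all earlier secrets, mechanisms and reports. The secret $X^i$ is drawn afterwards, independently of all this.
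\item \emph{Secret-dependent choice.} All secrets are drawn first. The list $(A^1,\dots,A^n)$ is any randomized function of $\theta$ and the secrets. The reports are generated afterwards.
\end{itemize}
The fixed lists of \cite{EP22} belong to both classes. For a common menu $\cala$, let $R_n^{\mathrm{ind}}(\cala)$ and $R_n^{\mathrm{dep}}(\cala)$ be the minimax errors, with the maximum taken over $\theta$ and over the rules of the class. The two \emph{prices of free will} of a loss are
\[
\Gind=\sup_{n,\cala}\frac{R_n^{\mathrm{ind}}(\cala)}{\max_{A\in\cala}R_n(A)},\qquad
\Gdep=\sup_{n,\cala}\frac{R_n^{\mathrm{dep}}(\cala)}{\max_{A\in\cala}R_n(A)} .
\]
For comparison, take a Euclidean loss and a fixed list with $G$ subsets. Averaging the separate minimax estimates guarantees the ratio $\sqrt{8G}$, by Lemma~\ref{lem:scale}. Here $G$ may be as large as $n$.

\section{Estimation by shrinking hints}

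We fix a prior and give the collector an imaginary \emph{hint} that nearly reveals the answer. Reports can tell only a limited amount about the hint, so some report tells little about it. At that moment we exchange the hint for a smaller one that is almost as useful. After logarithmically many exchanges the hint can be dropped. Bounding a minimax quantity through the information gained about an auxiliary variable is an idea from bandit theory \cite{RV,LS}.

Let $\Theta$ be a finitely valued parameter, and let the target $\tau\in\Delta$ be a function of it. Let $H_0,\dots,H_N$ be finitely valued histories, each determining the previous one. Step $t$, which leads from $H_{t-1}$ to $H_t$, has a weight $w_t>0$, and $\sum_tw_t\ge1$.

A \emph{hint at time $s$} is a random variable $V$ generated from $(\Theta,H_s)$ with fresh randomness. Its \emph{size} is $I(V;\Theta|H_s)$. It remains a hint at every later time $u$, and the chain rule gives
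\begin{equation}\label{eq:chain}
I(V;\Theta|H_s)=\sum_{t=s}^{u-1}I(V;H_{t+1}|H_t)+I(V;\Theta|H_u).
\end{equation}

Fix an integer $\ell\ge1$, numbers $b\ge2$ and $\gamma_0>0$, and let $\gamma(W)$ be either $\gamma_0/\sqrt W$ or $\gamma_0/W$. The \emph{exchange condition} concerns all $0<W\le1$, $1\le h\le b^\ell$, $t<N$, and all hints $V$ at time $t$ such that
\begin{equation}\label{eq:quiet}
I(V;H_{t+1}|H_t)\le w_{t+1}h/W .
\end{equation}
It requires a variable $V'$, generated from $(V,H_t)$ with fresh randomness and constant if $h=1$, such that
\begin{equation}\label{eq:exchange}
I(V';V|H_t)\le h/b,\qquad \rms{\E[\tau|V,H_t]-\E[\tau|V',H_t]}\le\gamma(W).
\end{equation}

\begin{proposition}\label{prop:hint}
Assume the exchange condition and $D\le\gamma_0/\sqrt{\max_tw_t}$. Let
\[
(\eta,K)=\begin{cases}
(1/8,\ \sqrt{\ell+1})&\text{for a Euclidean loss},\\
(1/(64\beta),\ 4\beta(\ell+1))&\text{for a $\beta$-convex loss},\\
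(2^{-\ell-3},\ 2^{\ell+1})&\text{for any loss}.
\end{cases}
\]
If $b^\ell\ge d\ln(1+1/\eta)$, the Bayes error for $\tau$ given $H_N$ is at most $8K\gamma\bigl(\frac1{\ell+1}\bigr)$.
\end{proposition}

\section{Estimation under secret-independent choice}

\subsection{Sample complexities add harmonically}
To accommodate different privacy levels, we let each user have her own finite menu.

\begin{theorem}\label{thm:ind}
Let $m_1,\dots,m_n$ be positive integers with $\sum_i1/m_i\ge1$. Suppose that $R_{m_i}(A)\le r$ for every $A$ in the menu of user $i$. Then one estimator has error at most $\Gamma r$ for every $\theta$ and every secret-independent rule, where
\[
\Gamma=\begin{cases}
C\log(2d)&\text{for a Euclidean loss},\\
C\beta\log^2(2\beta d)&\text{for a $\beta$-convex loss},\\
e^{C\sqrt{\log(2d)}}&\text{for any loss}.
\end{cases}
\]
One may take $\Gamma=C\log^3k$ for total variation and EMD on a line, and $\Gamma=C\log^4k$ for the EMD of any metric.
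\end{theorem}

Taking all $m_i=n$ gives $\Gind\le\Gamma$. In general, user $i$ supplies a fraction $1/m_i$ of the data needed, whether or not anyone shares her mechanism. The mechanisms need no common output alphabet and need not be invertible. When $m_i$ is proportional to $\epsilon_i^{-2}$, the condition involves the same sum $\sum_i\epsilon_i^2$ as the rates of \cite{AFRS}.

\subsection{The logarithm is necessary}

\begin{theorem}\label{thm:indlow}
For every sufficiently large $d$, each of the following holds for some alphabet and some Euclidean loss of rank at most $d$.
\begin{itemize}
\item[(i)] $\Gind\ge c\log d/\log\log d$.
\item[(ii)] Some fixed list satisfies $R(A^1,\dots,A^n)\ge c\,\dfrac{\sqrt{\log d}}{\log\log d}\,\max_iR_n(A^i)$.
\end{itemize}
\end{theorem}

Thus the Euclidean factor in Theorem~\ref{thm:ind} is optimal in terms of the rank, up to $\log\log d$. The construction has $\log k=d^{\Theta(1)}$, so it does not settle the best dependence on $k$. Its mechanisms resemble secret sharing \cite{Sha} and are not differentially private.

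\section{Estimation under secret-dependent choice}

When choices depend on secrets, each subset has its own distribution, and the likelihood maximized by GIBU is misspecified. It may seem that each subset must now be estimated separately. For Euclidean losses this is not so.

\begin{theorem}\label{thm:dep}
Let the loss be Euclidean, and let $A^1,\dots,A^n$ satisfy $R_n(A^i)\le r$. There is an estimator $\hat\mu$ such that, for all secrets $x_1,\dots,x_n$ and independent reports $Z^i\sim e_{x_i}A^i$,
\[
\rms{\hat\mu-\mu}\le C\log^2(2d)\,r,\qquad\text{where }\mu=\frac1n\sum_{i=1}^ne_{x_i}.
\]
Consequently $\Gdep\le C\log^2(2d)$.
\end{theorem}

As a special case, let all the mechanisms be equal. Then estimating the histogram of worst-case inputs is as easy as i.i.d.\ estimation, up to this factor. For a scalar functional, this is known with a constant factor \cite{PW}. The proof of Theorem~\ref{thm:dep} builds the smaller hint by multilevel Monte Carlo \cite{Gil}. It relies on the cancellation of independent errors, and the next result shows that such cancellation is necessary.

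\begin{theorem}\label{thm:type}
Every loss satisfies
\[
T_2/16\ \le\ \Gdep\ \le\ C\min\{T_2C_2,\sqrt d\}\,\log^2(2d).
\]
For every $\epsilon>0$, the lower bound holds with menus of $\epsilon$-locally differentially private mechanisms, and with each user's choice depending only on her own secret.
\end{theorem}

\begin{corollary}\label{cor:emd}
For the EMD of every metric on $\calx$, including total variation,
\[
\sqrt k/32\le\Gdep\le C\sqrt k\log^2k .
\]
For $\ell_p$ with $1\le p\le2$, the price $\Gdep$ lies between $c\,k^{1/p-1/2}$ and $Ck^{1/p-1/2}\log^2k$.
\end{corollary}

The error bounds of \cite{EP22} are in $\ell_2$, while its experiments use EMD. For worst-case menus these two losses behave differently. In $\ell_2$, the price is polylogarithmic under both classes of rules. In EMD, independence between choice and secret is worth a factor $\sqrt k$, up to logarithms.

\section{Estimation from mechanisms that are useless alone}

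Some mixtures identify $\theta$ although none of their members does. The right benchmark is then the \emph{labelled mixture} $\bar A$ of a list $A^1,\dots,A^n$. This mechanism draws $i$ uniformly, applies $A^i$, and outputs $i$ together with the report. Independent reports of $\bar A$ use many mechanisms repeatedly, whereas the list may use each only once. Such repetitions are worth little.

\begin{proposition}\label{prop:once}
Let $\theta$ have a finitely supported prior, let $V$ be a function of $\theta$, and let $0<\lambda\le1/2$. Let $Y$ consist of a Poisson$(\lambda n)$ number of independent reports of $\bar A$. Then
\[
I(V;Y)\le I(V;Z^1,\dots,Z^n)+2\lambda\ln k .
\]
\end{proposition}

The proof is a differential inequality in the style of \cite{AG}. Its error term is bounded as in the pinning lemma of \cite{Mon}.

\begin{theorem}\label{thm:once}
Let the loss be Euclidean or of the form $\|By\|_1$. Every fixed list satisfies
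\[
c\,R_n(\bar A)\le R(A^1,\dots,A^n)\le C\log k\cdot R_n(\bar A).
\]
For the EMD of any metric, the same holds with $\log^2k$ in place of $\log k$.
\end{theorem}

If the mechanisms share an output alphabet, erasing the label of $\bar A$ gives the average mechanism $A[n]$ of \cite{EP22}. So a collector who keeps the labels can attain, up to these factors, any accuracy that i.i.d.\ reports of $A[n]$ would allow.

\section{Conclusion}

When choices do not depend on secrets, fractioning costs only logarithmic factors in the usual losses, and some unbounded factor is unavoidable. When they do, the cost is the type 2 constant up to logarithms, for losses of bounded cotype 2 constant.

Our estimators come from the minimax theorem. We do not show that they can be computed efficiently, or that GIBU attains these bounds. We also leave open the price when choices depend on the users' own secrets and on earlier reports at the same time.

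\appendix

\section{A single mechanism}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Let $q=\lceil2m/(j+1)\rceil\le4m/(j+1)$. Take any finitely supported prior, and let $\rho$ be its Bayes error from $j$ reports. Draw $\theta_1,\dots,\theta_q$ independently from it, and let $\theta$ be their average. Generate each of $m$ reports by first choosing one of the $q$ components uniformly, and reveal these choices.

By Markov's inequality, each component receives at most $j$ reports with probability at least $1/2$. Even if $\theta_2,\dots,\theta_q$ are revealed, the squared error for $\theta$ is therefore at least $\rho^2/(2q^2)$. Hence $\rho\le\sqrt2\,qR_m(A)$.

The components are independent given the data. For a Euclidean loss their posterior variances add, so $R_m(A)^2\ge\rho^2/(2q)$. Now take the supremum over priors.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
We use Le Cam's two-point method. For $\theta_0,\theta_1\in\Delta$, put $P=\theta_1A$, $Q=\theta_0A$ and
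\[
\delta=\sum_z\frac{(P_z-Q_z)^2}{2(P_z+Q_z)} .
\]
Then $\delta\le1$, and $\delta\le\sum_z(\sqrt{P_z}-\sqrt{Q_z})^2\le\KL(P\|Q)$.

Let $\lambda^2=1/(1+8m\delta)$ and consider the two distributions $\frac12(\theta_0+\theta_1)\pm\frac\lambda2(\theta_1-\theta_0)$. Under each, one report has $\chi^2$-divergence $\lambda^2\delta$ from $(P+Q)/2$. So $m$ reports have KL divergence at most $1/8$ from the corresponding product law. By Pinsker's inequality, the two laws of the data are at total variation distance at most $1/2$. Every test then errs with average probability at least $1/4$, and $R_m(A)^2\ge\frac14(\lambda\|\theta_1-\theta_0\|/2)^2$. That is,
\[
\|\theta_1-\theta_0\|^2\le16R_m(A)^2(1+8m\delta).
\]
The bound $\delta\le1$ gives the first claim. Setting $\theta_1=y$, $\theta_0=\E y$ and averaging gives the second.
\end{proof}

\section{Proof of Proposition~\ref{prop:hint}}

Let $\rho_t$ be the Bayes error given $H_t$. It is nonincreasing in $t$, and $\rho_0\le D$. An \emph{epoch} is a run of steps $s+1,\dots,u$ divided into consecutive blocks $0,\dots,\ell$, each of weight at least $W\le1$. We claim that
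\begin{equation}\label{eq:epoch}
\rho_u\le\rho_s/4+K\gamma(W).
\end{equation}
We may assume $\rho_s>0$. Let $a$ be the Bayes estimate at time $s$, and write $\gamma=\gamma(W)$.

\paragraph{The first hint.}
Work modulo the kernel of the loss, so that it is a norm on $\mathbb R^d$. Let $\xi$ be independent noise with density proportional to $\exp(-\|z\|^2/\sigma^2)$, where $\sigma$ is chosen so that $\rms\xi=\eta\rho_s$. Densities of this form maximize differential entropy for a given value of $\rms{\cdot}$. By scaling, their entropy is a constant plus $d\ln\rms{\cdot}$. The hint $V_0=\tau-a+\xi$ satisfies $\rms{V_0}\le(1+\eta)\rho_s$. Its size is at most the entropy of $V_0$ minus that of $\xi$, and hence at most $d\ln(1+1/\eta)\le b^\ell$.

\paragraph{The exchanges.}
Suppose that $V_j$ has size at most $h=b^{\ell-j}$ at the start of block $j$. By (\ref{eq:chain}), the block contains a step $t_j+1$ at which (\ref{eq:quiet}) holds. The exchange condition gives a hint $V_{j+1}$ at time $t_j$. By data processing and (\ref{eq:chain}), its size is at most $h/b$ from then on. The last hint $V_{\ell+1}$ is constant. Put
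\[
y_j=\E[\tau|V_j,H_{t_j}],\qquad y_j'=\E[\tau|V_{j+1},H_{t_j}].
\]
Then $\rms{y_j-y_j'}\le\gamma$, and $\rms{\tau-y_0}\le2\eta\rho_s$ by (\ref{eq:mean}). For $j<\ell$, the variable $y_j'$ is a function of $(V_{j+1},H_{t_{j+1}})$, and $y_j'=\E[y_{j+1}|V_{j+1},H_{t_j}]$. Finally $y_\ell'$ uses no hint, so $\rho_u\le\rms{\tau-y_\ell'}$.

\paragraph{Euclidean loss.}
We have $y_j=\E[\tau|V_j,V_{j+1},H_{t_j}]$, so orthogonality gives $\rms{\tau-y_j'}^2\le\rms{\tau-y_j}^2+\gamma^2$. Also $\rms{\tau-y_{j+1}}\le\rms{\tau-y_j'}$. Thus $\rho_u^2\le\rho_s^2/16+(\ell+1)\gamma^2$, which implies (\ref{eq:epoch}).

\paragraph{Any loss.}
By (\ref{eq:mean}), $\rms{\tau-y_{j+1}}\le2\rms{\tau-y_j}+2\gamma$. Iterating gives $\rho_u\le2^{\ell+1}(\eta\rho_s+\gamma)$, which is (\ref{eq:epoch}).

\paragraph{$\beta$-convex loss.}
Here we follow the distance from $a$. Jensen's inequality gives $\rms{y_{j+1}-a}\ge\rms{y_j'-a}$, and $\rms{y_j'-a}\ge\rms{y_j-a}-\gamma$. Hence $\rms{y_\ell'-a}\ge\rho_s-\Lambda$, where $\Lambda=2\eta\rho_s+(\ell+1)\gamma$. Apply $\beta$-convexity to $\tau-a$, conditionally on $H_{t_\ell}$:
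\[
\rho_u^2\le\beta\bigl(\rho_s^2-\rms{y_\ell'-a}^2\bigr)\le2\beta\rho_s\Lambda .
\]
So $\rho_u\le\rho_s/8+4\beta\Lambda$, which is (\ref{eq:epoch}).

\paragraph{Combining epochs.}
For $q\ge1$ let $W_q=2^{-q-1}/(\ell+1)$. Let $Q\ge0$ be the number of $q$ with $W_q\ge\max_tw_t$. Run epochs with $W=W_Q,\dots,W_1$, in this order, closing each block as soon as its weight reaches $W$. A block then weighs less than $2W$, so epoch $q$ weighs less than $2^{-q}$ and the steps do not run out. Moreover $\rho_0\le D\le\gamma(W_{Q+1})$. Since $\gamma(W_q)\le2^{q+1}\gamma(\frac1{\ell+1})$, inequality (\ref{eq:epoch}) yields
\[
\rho_N\le\sum_{q=1}^{Q+1}4^{1-q}K\gamma(W_q)\le8K\gamma\Bigl(\frac1{\ell+1}\Bigr).
\]
This proves the proposition.\qed

\section{Proof of Theorem~\ref{thm:ind}}

Fix a finitely supported prior on pairs $\Theta=(\theta,\text{rule})$. Let $\tau=\theta$, $N=n$ and $w_i=1/m_i$. Let $H_t$ contain the first $t$ mechanisms and reports and, if $t<n$, also $A^{t+1}$. By Lemma~\ref{lem:two}, $D\le12r/\sqrt{\max_iw_i}$.

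Let $V$ satisfy (\ref{eq:quiet}). Write $A=A^{t+1}$, $m=m_{t+1}$ and $y=\E[\theta|V,H_t]\in\Delta$. Given $(V,H_t)$, the next report has law $yA$. Let $I_A(y|H_t)$ denote $I_A$ evaluated at the conditional law of $y$ given $H_t$. Then
\[
\E\,I_A(y|H_t)=I(V;Z^{t+1}|H_t)\le\frac h{mW}.
\]
If $h=1$, apply Lemma~\ref{lem:two} conditionally on $H_t$. It shows that a constant $V'$ costs at most $4r\sqrt{1+8/W}\le12r/\sqrt W$ in (\ref{eq:exchange}).

If $h>1$, let $V'$ consist of $j=\lfloor mW/b\rfloor$ independent synthetic reports with law $yA$. They are independent given $(V,H_t)$, so
\[
I(V';V|H_t)\le j\,\E\,I_A(y|H_t)\le h/b .
\]
Given $H_t$, the minimax estimator for $A$ recovers $y$ from $V'$ with error at most $R_j(A)$. Also $\E[\theta|V',H_t]=\E[y|V',H_t]$. By (\ref{eq:mean}) and Lemma~\ref{lem:scale}, the cost is at most $12br/W$. For a Euclidean loss it is at most $r\sqrt{8b/W}$.

We now apply Proposition~\ref{prop:hint} with the following parameters.
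\begin{itemize}
\item For a Euclidean loss, take $b=2$, $\ell=\lceil\log_2(3d)\rceil$ and $\gamma(W)=12r/\sqrt W$. The error is at most $96(\ell+1)r$.
\item For a $\beta$-convex loss, take $b=2$, $\ell=\lceil\log_2(64\beta d)\rceil$ and $\gamma(W)=24r/W$. The error is at most $C\beta\ell^2r$.
\item For any loss, take $\ell=\lceil\sqrt{\log_2d}\rceil+2$, $b=2^\ell$ and $\gamma(W)=12br/W$. Then $b^\ell\ge d\,2^{4\ell-4}\ge d\ln(1+2^{\ell+3})$, and the error is at most $C\ell\,4^\ell r$.
\end{itemize}
These bounds hold for every prior, so the minimax theorem supplies the estimator. The claims for total variation and EMD follow from (F1) and (F2).\qed

\section{Proof of Theorem~\ref{thm:indlow}}

Let $\ell=2^v$ be large, let $P\in\{1,\ell\}$, and put $n=P\ell$ and $B=8n$. Let $\kappa(j)=\gcd(j,\ell)$. Its sum over any $\ell$ consecutive integers is $\Sigma=\ell(1+v/2)$. For $1\le j\le\ell$ and $0\le p\le P$, put $b_j^p=2^{j+P-p}\Sigma B$.

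A secret $x$ consists of $\ell$ binary blocks, where block $j$ has $b_j^0$ bits. Its \emph{prefix at level $j$}, written $x_{\le j}$, consists of its first $j$ blocks. Assign orthonormal vectors $\phi(u)$ to all prefixes $u$ of all levels, and define
\[
\Phi(y)=\sum_xy_x\sum_{j=1}^\ell\phi(x_{\le j}),\qquad\|y\|=\|\Phi(y)\|_2 .
\]
We reduce the rank at the end.

\paragraph{The menu.}
Call $S\subseteq\calx$ \emph{$p$-small} if it has at most $2^{2b_j^p}$ prefixes at each level $j$. There is one mechanism for each $0\le p<P$, each $1\le g\le\ell$ and each $p$-small $S$. It reports a secret $x\notin S$ exactly. For $x\in S$ it reports, at each level $j$, a fresh uniformly random binary matrix $M_j$ and the product $M_jx_{\le j}$ over $\mathbb F_2$. The number of rows of $M_j$ is
\[
a_j=\kappa(j+g)\,b_j^p/(2\Sigma)\ge B .
\]
Thus each such report gives $a_j$ linear equations at level $j$.

\paragraph{Each mechanism is good alone.}
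Let all $n$ users apply the same mechanism. Put $s_j=\lceil8\Sigma/\kappa(j+g)\rceil$, so that $a_js_j\ge4b_j^p$. Whenever a level-$j$ prefix of $S$ satisfies the level-$j$ equations of at least $s_j$ users, the collector assigns it to those users.

Condition on the secrets, and consider the users with secrets in $S$. A prefix different from a user's own satisfies her equations with probability $2^{-a_j}$, independently across users. Call level $j$ \emph{bad} if a prefix held by one of these users matches a user who does not hold it, or if another prefix of $S$ matches $s_j$ users. Since $n\le2^{a_j/4}$, this has probability at most
\[
n^22^{-a_j}+2^{2b_j^p}(n2^{-a_j})^{s_j}\le(n^2+1)2^{-B}.
\]
So with probability at least $1-1/n$ no level is bad. In that case the assigned prefixes are exactly those held by at least $s_j$ of these users, and they go to their true owners.

Let $d_i$ be the deepest level assigned to user $i$. Set $d_i=0$ if there is none, and $d_i=\ell$ if $X^i\notin S$. The collector then knows
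\[
\hat\Phi=\frac1n\sum_i\sum_{j\le d_i}\phi(X^i_{\le j}).
\]
For $j>d_i$, let $c_{ij}$ count the users with secrets in $S$ who hold the prefix $X^i_{\le j}$. Some $j'$ with $d_i<j'\le j$ has $\kappa(j'+g)\ge(j-d_i)/2$. Level $j'$ was not assigned to user $i$, so
\[
c_{ij}\le c_{ij'}\le s_{j'}-1\le16\Sigma/(j-d_i).
\]
If $\mu$ is the empirical distribution of the secrets, it follows that
\[
\|\hat\Phi-\Phi(\mu)\|_2^2\le\frac1{n^2}\sum_i\sum_{j>d_i}c_{ij}\le\frac{16\Sigma(1+\ln\ell)}n\le\frac{Cv^2}P .
\]
Output a distribution whose image under $\Phi$ is nearest to $\hat\Phi$. Sampling contributes $\E\|\mu-\theta\|^2\le\ell/n=1/P$. Bad levels contribute at most $D^2/n\le2/P$. Hence $R_n(A)^2\le Cv^2/P$ for every $A$ in the menu.

\paragraph{The mixture is bad.}
Let $\theta=e_x$, with $x$ uniform. The users act in phases $p=0,\dots,P-1$, and in each phase they take $g=1,\dots,\ell$. As $S$ they take the set of solutions of all equations reported in earlier phases if that set is $p$-small, and the empty set otherwise. This rule is secret-independent. For $P=1$ it is a fixed list, with $S=\calx$.

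Draw all the matrices in advance and reveal them. Phase $p$ has $b_j^p/2$ rows at level $j$, so the first $p$ phases have $b_j^0-b_j^p$ rows there. Let $\mathcal E$ be the event that, for each $j$, all the level-$j$ rows are linearly independent when restricted to the columns of block $j$. It fails with probability at most $\sum_j2^{-b_j^P}\le1/2$.

On $\mathcal E$, after $p$ phases each solution at the levels below $j$ extends to level $j$ in exactly $2^{b_j^p}$ ways. Since $\sum_{i\le j}b_i^p\le2b_j^p$, the solution set is $p$-small in every phase. At the end, the posterior of $x$ is uniform on the solutions, and its first block is uniform on $2^{b_1^P}\ge2$ values. Two independent posterior draws differ in this block with probability at least $1/2$, and then their point masses are at squared distance $2\ell$. The posterior variance is half the expected squared distance. So the squared Bayes error is at least $\ell/4$.

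\paragraph{Reducing the rank.}
There are at most $\ell k$ prefixes, and $\log k=2^{\Theta(\ell)}$. Replace the $\phi(u)$ by unit vectors whose pairwise inner products are at most $\ell^{-3}$ in absolute value. Random sign vectors provide these in dimension $O(\ell^6\log(\ell k))\le2^{C\ell}$.

For a difference of two distributions, the coefficients of the $\phi(u)$ have absolute sum at most $2\ell$. Its squared loss therefore changes by at most $4/\ell\le4/P$. Both bounds above involve only distances between distributions, so they survive up to constants. The ratio of the errors is at least $c\sqrt{P\ell}/v$. Choose the largest $\ell=2^v$ with $2^{C\ell}\le d$. Then $P=\ell$ gives (i), and $P=1$ gives (ii).\qed

\section{Secret-dependent choice}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
Fix a prior on $\Theta=(x_1,\dots,x_n)$ and let $\tau=\mu$. Read the users in a uniformly random order. Let $H_t$ contain the identities and reports of the first $t$ users. Take $N=\lceil n/2\rceil$, $w_t=2/n$, $b=2$ and $\ell=\lceil\log_2(3d)\rceil$. We verify the hypotheses of Proposition~\ref{prop:hint} with
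\[
\gamma(W)=C(\ell+1)\,r/\sqrt W .
\]
The hypothesis on $D$ follows from Lemma~\ref{lem:two}.

Let $V$ satisfy (\ref{eq:quiet}) at a time $t<N$. Let $U$ be the set of unread users, so that $|U|>n/2$. For $i\in U$ put
\[
y^i=\E[e_{x_i}|V,H_t],\qquad c^i=\E[e_{x_i}|H_t],
\]
and let $\bar y$ and $\bar c$ be their averages over $U$. Also put $y=\E[\mu|V,H_t]$. The set $U$ is a uniform sample, independent of the secrets. By Jensen's inequality and the variance of sampling without replacement,
\begin{equation}\label{eq:sample}
\rms{y-\bar y}\le D/\sqrt{|U|}\le17r .
\end{equation}
Given $(V,H_t)$, the next user $J$ is uniform on $U$, and her report has law $y^JA^J$. Therefore
\[
\iota:=\E\,\frac1{|U|}\sum_{i\in U}I_{A^i}(y^i|H_t)=I(V;H_{t+1}|H_t)\le\frac{2h}{nW}.
\]
Lemma~\ref{lem:two}, applied to each user conditionally on $H_t$, gives
\begin{equation}\label{eq:spread}
\rms{y^J-c^J}^2\le16r^2(1+8n\iota)\le272\,r^2h/W .
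\end{equation}
If $h=1$, then (\ref{eq:sample}), (\ref{eq:spread}) and Jensen's inequality give $\rms{y-\bar c}\le34r/\sqrt W$. So a constant $V'$ works.

Now let $1<h\le2^\ell$. Put $\lambda=W/(4(\ell+1))$ and $j_a=\lfloor\lambda n2^{-a}\rfloor$ for $a=0,\dots,\ell$. A \emph{sample of level $a$} consists of a uniform user $J\in U$ and $j_a$ independent synthetic reports with law $y^JA^J$. Let $V'$ consist of $2^a$ samples of each level $a$, all independent given $(V,H_t)$. Then
\[
I(V';V|H_t)\le\sum_{a=0}^\ell2^aj_a\,\iota\le(\ell+1)\lambda n\iota\le h/2 .
\]

Within a sample, let $M_j$ be the minimax estimate for $A^J$ computed from the first $j$ reports. By Lemma~\ref{lem:scale},
\begin{equation}\label{eq:level}
\rms{M_{j_a}-y^J}^2\le8\cdot2^ar^2/\lambda .
\end{equation}
From a sample of level $a<\ell$ compute $\xi=M_{j_a}-M_{j_{a+1}}$. From a sample of level $\ell$ compute $\xi=M_{j_\ell}-c^J$. By (\ref{eq:spread}), (\ref{eq:level}) and $h\le2^\ell$, at every level $a$ we have $\rms\xi^2\le C2^ar^2/\lambda$.

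Let $\bar\xi_a$ be the average of the $2^a$ values at level $a$, and put $S=\bar c+\sum_a\bar\xi_a$. The conditional means telescope, so $\E[S|V,H_t]=\E[M_{j_0}|V,H_t]$. By (\ref{eq:level}), this is within $r\sqrt{8/\lambda}$ of $\bar y$ in root mean square. The conditional variances add, and their expected sum is at most $C(\ell+1)r^2/\lambda$. Together with (\ref{eq:sample}), this gives
\[
\rms{y-S}\le C(\ell+1)\,r/\sqrt W .
\]
Now $S$ is a function of $(V',H_t)$, and $\E[\mu|V',H_t]=\E[y|V',H_t]$ is the best predictor of $y$ among such functions. This proves (\ref{eq:exchange}).

Proposition~\ref{prop:hint} bounds the Bayes error by $C(\ell+1)^2r$, and reading the remaining reports can only help. The minimax theorem supplies $\hat\mu$. Under a secret-dependent rule, apply the estimator belonging to the observed list, and condition on the secrets and the list. It remains to add $\rms{\mu-\theta}\le D/\sqrt n\le12r$.
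\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:type}]
The upper bound follows from Theorem~\ref{thm:dep} and (F3).

For the lower bound, take finitely many zero-sum vectors $v_g$ with $\pi_g:=\|v_g\|^2>0$ and $\sum_g\pi_g=1$. Put $u_g=v_g/\|v_g\|$. Choose a linear functional $f_g$ on $\mathbb R^{\calx}$ with $f_g(u_g)=1$, and let $Q_gy=y-f_g(y)u_g$. Thus $Q_gu_g=0$.

On input $x$, the mechanism $A_g$ tosses a fair coin and reports the outcome. On heads it also reports a random sign with mean $\eta f_g(e_x)$. On tails it reports a uniform $z\in\calx$ and a random sign with mean $\zeta\,(Q_ge_x)_z$. We take $\zeta,\eta>0$ so small that all these means are at most $\min\{1/2,\tanh(\epsilon/2)\}$ in absolute value. Then $A_g$ is $\epsilon$-locally differentially private.

We have $\theta=Q_g\theta+f_g(\theta)u_g$. From $n$ reports of $A_g$, the heads estimate $f_g(\theta)$ without bias and with variance at most $2/(\eta^2n)$. The tails estimate $Q_g\theta$ with error $O(1/\sqrt n)$, where the constant does not depend on $\eta$. Fix $\zeta$, and then take $\eta$ small enough that
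\[
R_n(A_g)\le\frac2{\eta\sqrt n}\qquad\text{for all $g$ and $n$}.
\]

Let $p$ be the uniform distribution and let $\sigma_g$ be independent uniform signs. For $n$ large, the following are distributions:
\[
\theta^g=p+\frac{\sigma_gu_g}{4\eta\sqrt{n\pi_g}},\qquad
\theta=\sum_g\pi_g\theta^g=p+\frac1{4\eta\sqrt n}\sum_g\sigma_gv_g .
\]
A user with secret $x$ chooses $A_g$ with probability $\pi_g\theta^g_x/\theta_x$. Equivalently, she draws $g$ from $\pi$ and then her secret from $\theta^g$.

Given the choices, the reports of group $g$ depend only on $\sigma_g$, and only through the heads. Two signs with means $m,m'\in[-\frac12,\frac12]$ have KL divergence at most $\frac43(m-m')^2$. So the two laws of one report have divergence at most $1/(6n\pi_g)$. The group has expected size $n\pi_g$. By Pinsker's inequality, the total variation distance $t_g$ between the two laws of its reports satisfies $\E t_g\le1/2$.

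These two laws share a common component of mass $1-t_g$. Hence the data can be simulated from the signs outside a random set $U$, where $U$ is independent of the signs and $\Pr[g\in U]\ge1/2$. The signs in $U$ remain symmetric. By convexity, every estimator has error at least
\[
\frac1{4\eta\sqrt n}\Bigl\|\sum_{g\in U}\sigma_gv_g\Bigr\|_{\mathrm{rms}}
\ge\frac1{4\eta\sqrt n}\Bigl\|\sum_g\Pr[g\in U]\,\sigma_gv_g\Bigr\|_{\mathrm{rms}}
\ge\frac1{8\eta\sqrt n}\Bigl\|\sum_g\sigma_gv_g\Bigr\|_{\mathrm{rms}} .
\]
The first inequality is Jensen's, and the second is the contraction principle for random signs. Divide by $2/(\eta\sqrt n)$ and take the supremum over $(v_g)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:emd}]
For each $x$, let $x'$ be a nearest other point, at distance $\delta_x$. The vector $v_x=(e_x-e_{x'})/\delta_x$ has EMD norm $1$. For any signs, $f(x)=\sigma_x\delta_x/2$ is $1$-Lipschitz. Hence
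\[
\E\Bigl\|\sum_x\sigma_xv_x\Bigr\|\ge\E\sum_x\sigma_x\frac{f(x)-f(x')}{\delta_x}=\frac k2,
\]
so $T_2\ge\sqrt k/2$ and Theorem~\ref{thm:type} applies. For $\ell_p$, differences of $\lfloor k/2\rfloor$ disjoint pairs give $T_2\ge\lfloor k/2\rfloor^{1/p-1/2}$. The upper bound follows from Theorem~\ref{thm:dep}, since $\ell_p$ is within a factor $k^{1/p-1/2}$ of $\ell_2$.
\end{proof}

\section{Mechanisms used once}

\begin{proof}[Proof of Proposition~\ref{prop:once}]
Form a labelled data set $\cald$ as follows. Include each $Z^i$ independently with probability $a$. For each $i$, add an independent Poisson$(b)$ number of extra reports with law $\theta A^i$. Let $\cald^{-i}$ be this data set with $Z^i$ left out. Let $X\sim\theta$ be a fresh secret, and let $Y^i$ be a report of $A^i$ on $X$. Put
\[
\Psi(a,b)=I(V;\cald),\qquad\Xi(a,b)=I(X;\cald|V)\in[0,\ln k].
\]
Both are averages of bounded quantities with Bernoulli and Poisson weights, so they are smooth. Differentiating the weights gives
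\[
\partial_a\Psi=\sum_iI(V;Z^i|\cald^{-i}),\quad
\partial_a\Xi=\sum_iI(X;Z^i|V,\cald^{-i}),\quad
\partial_b\Psi=\sum_iI(V;Y^i|\cald).
\]
Whether or not $Z^i$ is included, the chain rule and data processing give
\begin{align*}
I(V;Y^i|\cald)&\le I(V;Y^i|\cald^{-i})+I(Z^i;Y^i|V,\cald^{-i})\\
&\le I(V;Z^i|\cald^{-i})+I(Z^i;X|V,\cald^{-i}).
\end{align*}
Thus $\partial_b\Psi\le\partial_a\Psi+\partial_a\Xi$. For $0\le b\le\lambda$, the function $F(b)=\int_0^{1/2}\Psi(a+\lambda-b,b)\,da$ therefore satisfies $F'(b)\le\ln k$. Since $\Psi$ is nondecreasing in $a$,
\[
\tfrac12\Psi(0,\lambda)\le F(\lambda)\le F(0)+\lambda\ln k\le\tfrac12\Psi(1,0)+\lambda\ln k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:once}]
Write $R=R(A^1,\dots,A^n)$, $r=R_n(\bar A)$ and $Z=(Z^1,\dots,Z^n)$. Fix $p\in\Delta$.

\emph{The lower bound.} This part holds for any loss. Take a Poisson$(n/2)$ number of reports of $\bar A$. Each label appears independently with probability $\alpha=1-e^{-1/2}$. Keep one report for each label that appears, and draw one from $pA^i$ for each other label. This simulates $Z$ under $\alpha\theta+(1-\alpha)p$, so we can estimate $\theta$ with error $R/\alpha$. More than $n$ reports are needed with probability at most $2/n$, and in that case we output $p$. The proof of Lemma~\ref{lem:two}, with $\delta\le1$ for each user, gives $D\le12\sqrt nR$. Hence $r^2\le R^2/\alpha^2+2D^2/n\le CR^2$.

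For the upper bound it suffices to treat $\|By\|_1$. A Euclidean loss is within a factor $\sqrt2$ of such a loss by Khintchine's inequality, and (F2) covers EMD.

\emph{Success with constant probability.} Let $h_2$ be the binary entropy. Choose a small absolute constant $\eta>0$ with $h_2(\eta)+2\eta\le1/30$. Put $\lambda=\eta/\ln(2k)$ and $s=12r/(\lambda\eta)$. If $N$ is Poisson$(\lambda n)$, then $\E[n/(N+1)]\le1/\lambda$. By Lemma~\ref{lem:scale}, the data $Y$ of Proposition~\ref{prop:once} allow an estimate at expected distance at most $12r/\lambda=\eta s$ from $\theta$.

For each row $a$ of $B$, place an independent Poisson process of rate $1/s$ on the real line. Let $\chi(\theta)$ be the parity of the total number of points lying between $0$ and $(B\theta)_a$, summed over all $a$. Then
\begin{equation}\label{eq:hash}
\Pr[\chi(\theta)\ne\chi(\theta')]=\tfrac12\bigl(1-e^{-2\|\theta-\theta'\|/s}\bigr)\le\|\theta-\theta'\|/s .
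\end{equation}
Fix a finitely supported prior. Given $\chi$, the data $Y$ predict $\chi(\theta)$ with average error probability at most $\eta$. Fano's inequality and Proposition~\ref{prop:once}, applied for each $\chi$, give
\[
H(\chi(\theta)\,|\,\chi,Z)\le h_2(\eta)+2\eta\le1/30 .
\]
Let $\theta'$ be a draw from the posterior given $Z$. Since $2q(1-q)\le h_2(q)$, we get $\Pr[\chi(\theta)\ne\chi(\theta')]\le1/30$. By the equality in (\ref{eq:hash}), $\Pr[\|\theta-\theta'\|>s]\le1/10$. Round $\theta'$ to a finite $s$-net of $\Delta$ and apply the minimax theorem to the failure probability. We obtain a randomized estimator $\hat\theta$ with
\[
\Pr[\|\hat\theta(Z)-\theta\|>2s]\le1/10\qquad\text{for every }\theta .
\]

\emph{Exponential tails.} Fix $\theta$ and an integer $j\ge1$. Let $S$ contain each user independently with probability $1/j$. Replace each report outside $S$ by a draw from $pA^i$, and call the result $\tilde Z$. It is distributed as the data under $\theta/j+(1-1/j)p$. Hence $L_j=j\hat\theta(\tilde Z)-(j-1)p$ is farther than $2js$ from $\theta$ with probability at most $1/10$.

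Let $K_j(Z)$ be the set of $a\in\Delta$ with $\Pr[\|L_j-a\|\le2js\mid Z]>1/2$. Its diameter is at most $4js$. Let $P$ be the law of $Z$, and let $Q$ be this law conditioned on the event $\mathcal E_j=\{\theta\notin K_j(Z)\}$, if that event has positive probability. The estimate $L_j$ fails with probability at least $1/2$ under $Q$ and at most $1/10$ under $P$. It depends on $Z$ only through the reports in $S$. Therefore
\[
2(0.4)^2\le\E_S\KL(Q_S\|P_S)\le\frac1j\KL(Q\|P)=\frac1j\ln\frac1{P(\mathcal E_j)} .
\]
The first inequality is Pinsker's. The second is Shearer's inequality for the product measure $P$: by convexity, each term of the chain rule for $\KL(Q_S\|P_S)$ is at most the corresponding term for $\KL(Q\|P)$. Thus $P(\mathcal E_j)\le e^{-0.32j}$.

Find the least $j_0$ for which $\bigcap_{j\ge j_0}K_j(Z)$ is nonempty, and output a point of this set. Let $J$ be the least index such that $\theta\in K_j(Z)$ for all $j\ge J$. Then $J$ has an exponential tail, and $j_0\le J$. Both the output and $\theta$ lie in $K_J(Z)$, so the error is at most $4Js$. Hence $R\le Cs\le C\log k\cdot r$.
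\end{proof}

\end{document}
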